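# The Minimum Volume Ellipsoid Is an Optimal Preconditioner for the Successive Projection Algorithm Beyond Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis and Vavasis showed that preconditioning with the minimum volume enclosing ellipsoid, computed by semidefinite programming (SDP), makes the successive projection algorithm (SPA) more robust on matrices very close to separable. We ask what this preconditioning guarantees on all other matrices, and whether another preconditioning can guarantee more. We measure the extracted columns by their Lebesgue constant, the largest $\ell_1$ norm of the weights needed to reconstruct a data point. For SPA on matrices of rank $r$, its supremum is $2^r-1$. We prove that with the SDP preconditioning its maximum is exactly $\prod_{k=1}^r(1+k^{-1/2})-1=\Theta(e^{2\sqrt r}/\sqrt r)$. The exponent $2\sqrt r$ is optimal: every preconditioning that does not depend on the order of the rows and columns has worst case at least $e^{(2-o(1))\sqrt r}$, already on nonnegative matrices. Finally, for near-separable matrices with relative noise $\eta\in[r^{-1/2},1]$, the logarithm of the worst case is of order $\eta\sqrt r$, up to a factor $\ln(2/\eta)$.

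## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix $M$ by a product $WH$ of nonnegative factors. When the columns of $W$ occur among those of $M$, the matrix is called separable, and the factorization can be found in polynomial time [3]. In hyperspectral imaging, this means that every material has a pure pixel.

Algorithms for separable NMF are routinely applied to data that are not known to be separable. They still return $r$ columns, and the other data points are still expressed in terms of these. This paper determines how bad the result can be for the preconditioned algorithm of Gillis and Vavasis [13].

### 1.1 Near-Separable NMF and the Lebesgue Constant

Except in Corollary 1, $M\in\mathbb R^{r\times n}$ has rank $r$. The usual model is the following.

**Assumption 1 (Near-Separable Matrix).** Up to a permutation of its columns, $M=W[I_r,H']+N$. Here $W$ is invertible, $H'\ge0$ has column sums at most one, and every column of $N$ has Euclidean norm at most $\eta\,\sigma_{\min}(W)$.

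Without this assumption there is no $W$ to compare the output with, but one can still look at the weights. For a set $\mathcal K$ indexing $r$ independent columns, the *Lebesgue constant* is
$$
\Lambda=\Lambda(M,\mathcal K)=\max_j\ \|M(:,\mathcal K)^{-1}M(:,j)\|_1 .
$$
It is the factor by which the convex hull of the extracted columns and their negatives must be dilated to contain the data. It equals one for a noiseless separable matrix and the correct $\mathcal K$. It also governs how an error of dimensionality reduction is amplified (Corollary 1).

### 1.2 SPA and Its Preconditioning

SPA [2, 12] repeats the following step $r$ times: extract a column farthest from the span of those already extracted. It makes the same choices as QR factorization with column pivoting [5]. To *precondition* SPA with $A\succ0$ is to run it on $QM$, where $Q^TQ=A$.

*Prec-SPA* [13] uses the solution of
$$
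\max_{A\succ0}\ \ln\det A\quad\text{such that}\quad m_j^TAm_j\le1\ \text{ for all } j. \tag{1}
$$
By John's theorem [15], the solution is unique, and a feasible $A$ is optimal if and only if the vectors $x_j=Qm_j$ admit weights $y_j\geq 0$ with
$$
\sum_jy_jx_jx_j^T=I_r,\qquad \|x_j\|=1\ \text{ whenever } y_j>0. \tag{2}
$$
Taking traces gives $\sum_jy_j=r$. Neither the choices of Prec-SPA nor $\Lambda$ change if $M$ is multiplied on the left by an invertible matrix, or if some columns change sign.

**Theorem 1 ([13]).** *Under Assumption 1 with $\eta\le\mathcal O(r^{-3/2})$, Prec-SPA recovers every column of $W$ with error $\mathcal O(\eta\,\sigma_{\max}(W))$.*

Gillis and Ma [11] extended this analysis to approximate solutions of (1) and to prewhitening, $A=(MM^T)^{-1}$. Mizutani [19] treated matrices with more than $r$ rows, and Barbarino and Gillis [4] showed that the error bound is tight. These guarantees all require noise below $\sigma_{\min}(W)/\sqrt r$, the level at which the perturbed columns of $W$ can become linearly dependent.

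### 1.3 Contribution and Outline of the Paper

Let
$$
\Gamma_r=\prod_{k=1}^r\Big(1+\frac1{\sqrt k}\Big),\qquad\text{so that}\quad \ln\Gamma_r=2\sqrt r-\tfrac12\ln r+\mathcal O(1)\quad\text{and}\quad\Gamma_r\le e^{2\sqrt r}.
$$
Section 2 gives the exact worst case of Prec-SPA.

> **[Th. 2]** On every matrix of rank $r$, Prec-SPA achieves $\Lambda\le\Gamma_r-1$. For every $r$, equality holds for a nonnegative matrix with fewer than $3r$ columns.

For $r=20$ this value is about $530$. For SPA, with or without prewhitening, the supremum is $2^{20}-1$.

Section 3 shows that changing the preconditioner cannot improve the exponent.

> **[Th. 3]** There are nonnegative matrices on which every preconditioning that ignores the order of the rows and columns gives $\Lambda\ge e^{(2-o(1))\sqrt r}$, however ties are broken.

Section 4 describes the transition from near-separable to arbitrary matrices.

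> **[Th. 4]** Under Assumption 1 with $r^{-1/2}\le\eta\le1$, the worst case of $\ln(1+\Lambda)$ for Prec-SPA lies between $\Omega(\eta\sqrt r)$ and $\mathcal O(\eta\sqrt r\,\ln(2/\eta))$.

**Remark 1 (Earlier work on arbitrary matrices).** Greedy selection after ellipsoidal rounding goes back to Dvoretzky and Rogers [10]. Khachiyan [17] used it to approximate the largest subdeterminant, and Di Summa et al. [8] sharpened his analysis. These results concern volume. The bound $\det(QM(:,\mathcal K))^2\ge r!/r^r$ of [10] and Cramer's rule give $\Lambda\le re^{r/2}$. We know of no earlier subexponential bound for Prec-SPA.

Prewhitened SPA is known in model reduction as Q-DEIM [9]. Answering a question in [1], Chen et al. [6] showed that it admits no polynomial conditioning bound, even for bounded coherence. Theorem 3 gives a lower bound with the sharp exponent, for a whole class of preconditioners at once.

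Other selection rules, such as column exchanges [14] or Bischof–Stewart pivoting [7], do achieve polynomial bounds. Our subject is what preconditioning alone can do for SPA.

### 1.4 Notation

The columns of $M$ and $X=QM$ are $m_j$ and $x_j$. The unit vectors are $e_i$, the all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Implied constants are absolute.

We number the steps of SPA backwards: *stage $k$* is the step at which $k$ columns remain to be extracted. Let $q_k$ be the normalized residual of the column of $X$ extracted at stage $k$, and let $P_k$ be the orthogonal projector onto $\operatorname{span}(q_1,\dots,q_k)$. The residual of $x_j$ at stage $k$ is $P_kx_j$. The *pivots* are
$$
d_k=\max_j\|P_kx_j\|^2,\qquad 0=d_0<d_1\le\dots\le d_r .
$$

## 2 Preconditioned SPA on Arbitrary Matrices

### 2.1 Motivation: Kahan Matrices

The following is Kahan's example [16] with prescribed pivots.

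**Lemma 1.** *Let $0=d_0<d_1\le\dots\le d_r$ and $b_i=\sqrt{d_i-d_{i-1}}$. Define*
$$
v_0=-\sum_{i=1}^r b_ie_i,\qquad v_k=\sqrt{d_k}\,e_k-\sum_{i>k}b_ie_i\quad(1\le k\le r).
$$
*The first $l$ coordinates of $v_k$ have squared norm $d_l$ if $l\ge k$, and vanish otherwise. Moreover, $-v_0=\sum_{k\ge1}h_kv_k$ with $h\ge0$ and*
$$
1+\|h\|_1=\prod_{k=1}^r\big(1+b_k/\sqrt{d_k}\big).
$$

*Proof.* The first claim is a telescoping sum. The $k$th coordinate of the linear system reads $\sqrt{d_k}\,h_k=b_k(1+\sum_{j<k}h_j)$, which gives the second by induction. ∎

On $[v_r,\dots,v_1,v_0]$, with ties broken by smallest index, SPA therefore extracts $v_r,\dots,v_1$. Taking $d_k=t^k$ for $k\geq1$ and $t\to\infty$ gives $\Lambda\to2^r-1$. This is the worst case, since forward substitution in the basis $(q_k)$ always gives $|h_k|\le1+\sum_{j<k}|h_j|$.

Prewhitening has the same supremum when $n$ is unrestricted. Indeed, as in [6], appending many short columns makes $MM^T$ a multiple of the identity without changing the choices of SPA.

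Short columns have no effect on (1), and its solution prevents the pivots from decaying quickly.

**Lemma 2 (Dvoretzky–Rogers [10]).** *If $\sum_jy_jx_jx_j^T=I_r$ with $y\ge0$ and $\sum_jy_j=r$, then $d_k\ge k/r$.*

*Proof.* We have $k=\operatorname{tr}P_k=\sum_jy_j\|P_kx_j\|^2\le rd_k$. ∎

### 2.2 Upper Bounding $\Lambda$

We first bound $\Lambda$ in terms of the pivots. The free parameters $\beta_k$ will be constant in this section but not in Section 4.

**Lemma 3.** *Consider any run of SPA. Let $\beta_1,\dots,\beta_r>0$ satisfy $\beta_{k-1}\le\beta_k\big(1+\frac{\beta_k}{2\sqrt{d_k}}\big)$ for $2\le k\le r$. Then*
$$
1+\Lambda\le\prod_{k=1}^r\Big(1+\frac{\beta_k^2+d_k-d_{k-1}}{2\beta_k\sqrt{d_k}}\Big).
$$

*Proof.* Let $\psi_k$ be the product of the factors with index larger than $k$, so that $\psi_r=1$. Put $\zeta_k=\psi_k/\sqrt{d_k}$ and $\mu_k=\zeta_k/\beta_k$. Then
$$
\psi_{k-1}-\psi_k=\tfrac12\mu_k(\beta_k^2+d_k-d_{k-1}).
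$$
Since $\psi_{k-1}/\psi_k\ge1+\beta_k/(2\sqrt{d_k})$ and $d_{k-1}\le d_k$, the hypothesis gives $\mu_1\ge\dots\ge\mu_r>0$.

Fix $k\ge0$, and suppose a vector $u$ satisfies
$$
\sum_{i=k+1}^l u_i^2\le d_l-d_k\quad\text{for all } l>k. \tag{3}
$$
Using $2\beta_i|u_i|\le\beta_i^2+u_i^2$, and then summation by parts with the nonincreasing weights $\mu_i$, we obtain
$$
\sum_{i>k}\zeta_i|u_i|\le\frac12\sum_{i>k}\mu_i(\beta_i^2+u_i^2)\le\frac12\sum_{i>k}\mu_i(\beta_i^2+d_i-d_{i-1})=\psi_k-1. \tag{4}
$$

Now use $q_1,\dots,q_r$ as coordinate axes. The column $v_k$ extracted at stage $k$ has $v_k(i)=0$ for $i<k$ and $v_k(k)=\sqrt{d_k}$. By definition of the pivots, $v_k$ satisfies (3), and every column satisfies (3) with $k=0$.

Let $x=\sum_kh_kv_k$ be any column. Define $z$ by $z^Tv_k=\operatorname{sign}(h_k)$ for all $k$, so that $\|h\|_1=z^Tx$. If $|z_i|\le\zeta_i$ for all $i>k$, then (4) gives
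$$
\sqrt{d_k}\,|z_k|\le1+\sum_{i>k}\zeta_i|v_k(i)|\le\psi_k .
$$
By downward induction, $|z_k|\le\zeta_k$ for all $k$. Applying (4) to $x$ with $k=0$ gives $\|h\|_1\le\psi_0-1$. ∎

It remains to maximize the product over the pivots allowed by Lemma 2. Raising one pivot can increase one factor while decreasing the next, so the factors cannot be bounded separately. Appendix A handles this with a potential function.

**Lemma 4.** *Let $0=a_0\le a_1\le\dots\le a_r\le(1+\delta)r$, with $a_k\ge k$ for all $k$. Then*
$$
\prod_{k=1}^r\Big(1+\frac{1+a_k-a_{k-1}}{2\sqrt{a_k}}\Big)\le\Gamma_r\,e^{\delta\sqrt r/2}.
$$

### 2.3 The Exact Worst Case

**Theorem 2.** *For every $M\in\mathbb R^{r\times n}$ of rank $r$ and every way of breaking ties, Prec-SPA achieves $\Lambda\le\Gamma_r-1$. For every $r$, there is a nonnegative matrix with $n<3r$ for which equality holds when ties are broken by smallest index.*

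*Proof.* By (2) and Lemma 2, the numbers $a_k=rd_k$ satisfy $a_k\ge k$ and $a_r=r$. The upper bound follows from Lemma 3 with $\beta_k=r^{-1/2}$ and Lemma 4 with $\delta=0$.

For equality, take $d_k=k$ in Lemma 1, so that $v_k=\sqrt k\,e_k-\sum_{i>k}e_i$ and $v_0=-e$. Let $Z$ consist of the first $r$ rows of a Sylvester–Hadamard matrix of order $n_0$, where $r\le n_0<2r$. (A Hadamard block also appears in the volume example of [8].) Set
$$
X_r=[v_r,\dots,v_1,Z].
$$
All columns have squared norm $r$, and $ZZ^T=n_0I_r$. Hence $A=I_r/r$ satisfies (2), with weight $r/n_0$ on each column of $Z$, and Prec-SPA coincides with SPA on $X_r$.

The first $k$ coordinates of any column of $Z$ have squared norm $k$. So SPA extracts $v_r,\dots,v_1$. The first column of $Z$ is $e=-v_0$, and Lemma 1 gives $1+\Lambda\ge\Gamma_r$.

To make the example nonnegative, choose a vector $a$ orthogonal to no column, and change the signs of columns so that $a^Tx_j>0$ for all $j$. Then multiply on the left by an invertible matrix whose rows are all close to $a^T$. ∎

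**Remark 2 (Approximate solutions).** The active-set method of [13] returns a matrix $A$ that is optimal for a subset of the columns and satisfies $m_j^TAm_j\le1+\delta$ for all $j$. Lemmas 2–4 still apply and give $1+\Lambda\le\Gamma_re^{\delta\sqrt r/2}$. Thus $\delta=r^{-1/2}$ loses only a constant factor.

When $M$ has more than $r$ rows, Prec-SPA is applied after a truncated singular value decomposition [13]. The number $\Gamma_r$ is exactly the worst-case amplification of the truncation error.

**Corollary 1.** *Let $M\in\mathbb R^{m\times n}$ have rank at least $r$, let $U$ contain its first $r$ left singular vectors, and let $\rho=\max_j\|m_j-UU^Tm_j\|$. If Prec-SPA applied to $U^TM$ returns $\mathcal K$, then*
$$
\max_j\min_h\|m_j-M(:,\mathcal K)h\|\le\Gamma_r\,\rho .
$$
*No smaller constant is valid.*

*Proof.* Choose $h$ with $U^Tm_j=U^TM(:,\mathcal K)h$. The error is then unchanged by $I-UU^T$, so its norm is at most $(1+\|h\|_1)\rho\le\Gamma_r\rho$.

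For sharpness, take
$$
M=\begin{pmatrix}X_r&X_r\\ \rho e^T&-\rho e^T\end{pmatrix}.
$$
The last row is orthogonal to the others, so for small $\rho$ the truncation removes it. With ties broken by smallest index, the extracted columns are $(v_k;\rho)$. They span $\{(x;\rho z^Tx):x\in\mathbb R^r\}$, where $z^Tv_k=1$ for $k\ge1$. Lemma 1 gives $z^Te=\Gamma_r-1$. The column $(e;-\rho)$ is therefore at distance $\Gamma_r\rho/\sqrt{1+\rho^2\|z\|^2}$ from this span. Let $\rho\to0$. ∎

## 3 Optimality of the SDP Preconditioning

A *symmetric rule* assigns a matrix $A(M)\succ0$ to every nonnegative $M\in\mathbb R^{r\times n}$ of rank $r$, in such a way that
$$
A(\Pi_1M\Pi_2)=\Pi_1A(M)\Pi_1^T\quad\text{for all permutation matrices }\Pi_1,\Pi_2 .
$$
For an image, this says that the numbering of the bands and of the pixels is irrelevant. No continuity or computability is required. Row normalization, prewhitening and (1) are all symmetric rules.

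We build a matrix whose symmetries leave such a rule almost no freedom, and which contains a Kahan matrix. The difficulty is that SPA must not be diverted by the symmetric copies of the Kahan vectors.

### 3.1 A Symmetric Kahan Configuration

Let $p$ be prime, $\nu=p-1$ and $V=\{x\in\mathbb R^p:e^Tx=0\}$. Let $G$ be the group of the $p(p-1)$ permutations $t\mapsto\alpha t+\beta$ of $\mathbb Z_p$, acting on $V$ by permuting coordinates. This group is doubly transitive. An element $g\ne I$ fixes at most one point of $\mathbb Z_p$, so its trace on $V$ is $0$ or $-1$.

We use concentration of Haar measure [18, Th. 5.17] in the following form. There is an absolute $c_0>0$ such that, for $\nu\ge3$, $t>0$ and every $F:SO(\nu)\to\mathbb R$ that is $2$-Lipschitz in the Frobenius norm,
$$
\Pr(F\ge\mathbb EF+t)\le e^{-c_0\nu t^2}. \tag{5}
$$

**Lemma 5.** *For every sufficiently large prime $p$, there are $f_0,\dots,f_\nu\in V$ with the following properties.*

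1. *$\|f_\nu\|=1$, and $\|f_j\|<1$ for $j<\nu$.*
2. *For $1\le k<\nu$, the vector $f_k$ is strictly farther from $\operatorname{span}(f_{k+1},\dots,f_\nu)$ than every $gf_j$ with $(g,j)\ne(I,k)$.*
3. *$f_0=\sum_{k\ge1}h_kf_k$ with $\ln(1+\|h\|_1)\ge2\sqrt\nu-\mathcal O(\ln^{3/2}\nu)$.*

*Proof.* Let $s=1+\sqrt{5\ln\nu/c_0}$. Apply Lemma 1 in dimension $\nu$ with
$$
d_k=\min\{1,(\sqrt k+s)^2/\nu\}\qquad(k\ge1).
$$
This gives unit vectors $v_0,\dots,v_\nu$. In this proof, $P_k$ is the projector onto the first $k$ coordinates.

Identify $V$ with $\mathbb R^\nu$ through a random orthonormal basis. Then $g\in G$ acts as $UgU^T$, where $U$ is Haar distributed on $SO(\nu)$. Fix $g\ne I$, a vector $v=v_j$ and $1\le k<\nu$, and put $w=UgU^Tv$. The law of $w$ is invariant under the rotations fixing $v$. Hence
$$
\mathbb E\,ww^T=a\,vv^T+\frac{1-a}{\nu-1}(I-vv^T),\qquad
a=\mathbb E(v^Tw)^2=\frac{(\operatorname{tr}g)^2+\operatorname{tr}(g^2)+\nu}{\nu(\nu+2)} .
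$$
The value of $a$ follows from the fourth moments of the uniform unit vector $U^Tv$. The possible traces show that $0<a\le2/\nu$. Therefore
$$
\mathbb E\|P_kw\|^2\le\frac2\nu+\frac k{\nu-1}\le\frac{k+3}{\nu}\le\frac{(\sqrt k+1)^2}\nu .
$$

The map $U\mapsto\|P_kw\|$ is $2$-Lipschitz. By (5), $\|P_kw\|<(\sqrt k+s)/\sqrt\nu$ except with probability at most $\nu^{-5}$. The last coordinate of $w$ is a polynomial in $U$ with positive mean square. As $SO(\nu)$ is connected, this coordinate is nonzero almost surely, and then $\|P_kw\|<1$.

There are fewer than $\nu^5$ triples $(g,j,k)$. We can thus fix a basis in which
$$
\|P_k\,gv_j\|<\sqrt{d_k}\qquad\text{for all } g\ne I,\ 0\le j\le\nu,\ 1\le k<\nu .
$$
Choose $\theta<1$ so close to one that $\theta^\nu\ge1/2$ and these inequalities hold with right-hand side $\theta^\nu\sqrt{d_k}$. Set $f_j=\theta^{\nu-j}v_j$. The distance from $x$ to $\operatorname{span}(f_{k+1},\dots,f_\nu)$ is $\|P_kx\|$, so properties 1 and 2 follow from Lemma 1.

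For property 3, the rescaling loses at most a factor two in $\|h\|_1$. For $k\le k_0=\lfloor(\sqrt\nu-s)^2\rfloor$ we have $b_k^2\ge1/\nu$, hence
$$
\ln\Big(1+\frac{b_k}{\sqrt{d_k}}\Big)\ge\ln\Big(1+\frac1{\sqrt k+s}\Big)\ge\frac1{\sqrt k+s+1}\ge\frac1{\sqrt k}-\frac{s+1}k .
$$
The sum over $k\le k_0$ is at least $2\sqrt\nu-\mathcal O(s\ln\nu)$. ∎

### 3.2 Lower Bound for All Symmetric Rules

**Theorem 3.** *For every sufficiently large $r$, there is a nonnegative $r$-by-$n$ matrix of rank $r$, with $n\le r^3$, on which SPA preconditioned by any symmetric rule, with any way of breaking ties, gives*
$$
\ln(1+\Lambda)\ge(2-o(1))\sqrt r .
$$
*If $r$ is prime, the right-hand side can be replaced by $2\sqrt r-\mathcal O(\ln^{3/2}r)$.*

*Proof.* Let $p$ be the largest prime not exceeding $r$. By the prime number theorem, $p=(1-o(1))r$. Let $G$ act on the first $p$ coordinates of $\mathbb R^r$, and put $u=e_1+\dots+e_p$. The matrix $M$ has two kinds of columns:

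- the *orbit columns* $u+gf_j$, for $g\in G$ and $0\le j\le\nu$;
- the *fixed columns* $cu,e_{p+1},\dots,e_r$.

It is nonnegative because $\|f_j\|\le1$. It has rank $r$ and at most $r^3$ columns.

To choose $c$, let $\gamma>0$ be the smallest gap in property 2 of Lemma 5. For $f=gf_j$ and $0\le k<\nu$, write the orthogonal projection of $f$ onto $\operatorname{span}(f_{k+1},\dots,f_\nu)$ as $\sum_l\alpha_lf_l$. Let $B$ bound the finitely many numbers $|1-\sum_l\alpha_l|$. Take $c>\max\{2,B,2B/\gamma\}$.

Each $g\in G$ permutes the columns of $M$, so $A=A(M)$ commutes with $G$. By double transitivity, the leading $p$-by-$p$ block of $A$ is a combination of $I_p$ and $ee^T$, and the upper right block has equal rows. Thus $A$ acts on $V$ as a scalar, which we may take to be one. From now on, distances refer to the inner product defined by $A$. It is the standard one on $V$, and it makes $V$ orthogonal to the fixed columns.

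At any point of the run, let $\tau$ be the distance from $u$ to the span of the fixed columns extracted so far. This number never increases.

Consider the step at which an orbit column is first extracted. The residual of $u+f$ has squared norm $\tau^2+\|f\|^2$, so the extracted column is some $u+gf_\nu$. By symmetry we may assume $g=I$. The residual of $cu$ is not larger, so $c^2\tau^2\le\tau^2+1$. From this step on, $\tau\le2/c$.

Suppose the orbit columns extracted so far are $u+f_\nu,\dots,u+f_{k+1}$. Let $D(f)$ be the distance from $f$ to $\operatorname{span}(f_{k+1},\dots,f_\nu)$. The residual of an orbit column $u+f$ has norm between $D(f)$ and $D(f)+B\tau$. The lower bound follows by projecting onto $V$, and the upper bound by subtracting $\sum_l\alpha_l(u+f_l)$. There are two cases.

- If $k\ge1$, then $B\tau<\gamma$ forces the next extracted orbit column to be $u+f_k$.
- If $k=0$, then $u+f$ equals $(1-\sum_l\alpha_l)u$ modulo the extracted columns. Its residual is zero or strictly shorter than that of $cu$, so no further orbit column is extracted.

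There are only $r-\nu$ fixed columns. Hence SPA extracts all of them, together with $u+f_\nu,\dots,u+f_1$. Expand $u+f_0$ in this basis and project onto $V$. The weight of $u+f_k$ is the number $h_k$ of Lemma 5, and property 3 concludes the proof. ∎

By Theorems 2 and 3, the smallest worst case that a symmetric rule can have is $e^{(2+o(1))\sqrt r}$, and the minimum volume ellipsoid achieves it.

## 4 Near-Separable Matrices with Large Noise

We now return to Assumption 1, with noise beyond the range of Theorem 1. The matrix $QW$ can then be arbitrarily ill-conditioned, so the method of [13] does not apply. We show instead that most pivots stay close to one.

### 4.1 Lower Bounding the Pivots

**Lemma 6.** *There is an absolute constant $C_1\ge 9$ such that, under Assumption 1, the pivots of Prec-SPA satisfy $1-d_k\le C_1\eta^2r/k$ for all $k\geq1$.*

*Proof.* The claim is trivial for $\eta>1/3$, so let $\eta\le1/3$.

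*Step 1: normalization.* Replace $M$ by $W^{-1}M$. Then divide each row by its largest absolute entry, which lies in $[1-\eta,1+\eta]$. This division moves each column by at most $\eta(1+\eta)/(1-\eta)\le2\eta$. Every column $m_j$ is now within $3\eta$ of a vector $h\ge0$ with $e^Th\le1$. All entries lie in $[-1,1]$, and every row contains an entry $\pm1$.

Let $t$ be the largest entry of $h$, and let $\pi(j)$ be its position. Then $\|h\|\le\sqrt t\le1-(1-t)/2$ and $\|h-e_{\pi(j)}\|\le\sqrt2(1-t)$. Put $\gamma=20\eta$.

- If $1-t\le12\eta$, then $\|m_j-e_{\pi(j)}\|\le\gamma$. Since $|m_j(\pi(j))|\le1$, this gives $\|m_j\|^2\le1+\gamma^2$.
- Otherwise, $\|m_j\|\le1-(1-t)/4$ and $\|m_j-e_{\pi(j)}\|\le(\sqrt2+\frac14)(1-t)$.

In both cases,
$$
\|m_j\|^2\le1+\gamma^2,\qquad\|m_j-e_{\pi(j)}\|\le\max\{\gamma,\ 7(1-\|m_j\|)\}. \tag{6}
$$

*Step 2: the ellipsoid.* Let $A$ solve (1) for the normalized matrix. Put $T=A^{-1/2}$, $x_j=T^{-1}m_j$, $E=T-I$ and $\xi=\gamma^2r$. By (2) and (6), $\operatorname{tr}T^2=\sum_jy_j\|m_j\|^2\le r+\xi$.

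Feasibility gives $T^2\succeq m_jm_j^T$. Since the matrix square root is monotone, $T\succeq m_jm_j^T/\|m_j\|$ for $m_j\neq0$. Choosing a column whose $i$th entry is $\pm1$ gives $T_{ii}\ge(1+\gamma^2)^{-1/2}\ge1-\gamma^2/2$. Hence
$$
\|E\|_F^2=\operatorname{tr}T^2-2\operatorname{tr}T+r\le2\xi. \tag{7}
$$
If $y_j>0$, then $\|x_j\|=1$. Since $m_j-x_j=Ex_j$, (6) gives $\|x_j-e_{\pi(j)}\|\le\gamma+8\|Ex_j\|$. By (2) and (7),
$$
\sum_jy_j\|x_j-e_{\pi(j)}\|^2=\mathcal O(\xi). \tag{8}
$$

*Step 3: the extracted columns.* Renumber the columns so that $x_l$ is extracted at stage $l$. Fix $k$ and put
$$
\delta_l=1-d_l,\qquad\Delta_l=\|m_l-e_{\pi(l)}\|,\qquad S=\xi+\sum_{l>k}\delta_l^2 .
$$
Let $F$ be the positive semidefinite part of $I-T$. Then $0\preceq F\preceq I$, $T\succeq I-F$ and $\|F\|_F^2\le2\xi$. Write $x_l=\sqrt{d_l}\,q_l+w$ with $w\perp q_l$ and $\|w\|^2\le\delta_l$. Since $\|x_l\|\le1$,
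$$
\|m_l\|\ge x_l^TTx_l\ge d_l-x_l^TFx_l\ge1-3\delta_l-2q_l^TFq_l .
$$
The $q_l$ are orthonormal, so $\sum_l(q_l^TFq_l)^2\le\|F\|_F^2$. With (6), this gives
$$
\sum_{l>k}\Delta_l^2=\mathcal O(S). \tag{9}
$$

*Step 4: $P=P_k$ is close to a coordinate projector.* Let $J=\{\pi(l):k<l\le r\}$, and let $R$ be the projector onto $\operatorname{span}\{e_i:i\notin J\}$. Expanding the square,
$$
\|P-R\|_F^2=2\sum_{i\in J}\|Pe_i\|^2+(r-k-|J|). \tag{10}
$$
We show that both terms are $\mathcal O(S)$.

Let $P'$ be the projector onto the orthogonal complement of $m_{k+1},\dots,m_r$. The matrix $T$ maps the range of $P'$ into that of $P$, so $(I-P)P'=-(I-P)EP'$. Both projectors have rank $k$, hence
$$
\|P-P'\|_F^2=2\|(I-P)P'\|_F^2\le4\xi .
$$
Also $\|P'e_{\pi(l)}\|\le\Delta_l$ for $l>k$. By (9), the first term of (10) is $\mathcal O(S)$.

The second term counts the stages $l>k$ such that $\pi(l)=\pi(l')$ for some stage $l'>l$. Take the smallest such $l'$, so that $l\mapsto l'$ is injective. Then
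$$
\sqrt{d_l}=q_l^T(x_l-x_{l'})=q_l^T(m_l-m_{l'})-(Eq_l)^T(x_l-x_{l'})\le\Delta_l+\Delta_{l'}+2\|Eq_l\|.
$$
Sum the inequality $1\le2d_l+\delta_l^2$ over these stages. By (7) and (9), their number is $\mathcal O(S)$.

*Step 5: conclusion.* If $y_j>0$, then $\|(I-P)x_j\|^2=1-\|Px_j\|^2\ge\delta_k$. Therefore
$$
k\delta_k\le\sum_jy_j\|Px_j\|^2\|(I-P)x_j\|^2\le\sum_jy_j\min\{\|Px_j\|,\|(I-P)x_j\|\}^2 .
$$
Either $R$ or $I-R$ annihilates $e_{\pi(j)}$. So the minimum is at most $\|(P-R)x_j\|+\|x_j-e_{\pi(j)}\|$. By (2), (8) and Step 4, there is an absolute $C_0\ge1$ with
$$
k\delta_k\le C_0\Big(\xi+\sum_{l>k}\delta_l^2\Big).
$$
Downward induction now gives $\delta_k\le2C_0\xi/k$ for all $k\ge4C_0^2\xi$. Indeed, the induction hypothesis implies $\sum_{l>k}\delta_l^2\le4C_0^2\xi^2/k\le\xi$. For smaller $k$ we have $\delta_k\le1\le4C_0^2\xi/k$. ∎

### 4.2 Growth of $\Lambda$ with the Noise

**Theorem 4.** *Let $r^{-1/2}\le\eta\le1$. On every matrix of rank $r$ satisfying Assumption 1, Prec-SPA achieves*
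$$
\ln(1+\Lambda)=\mathcal O\big(\eta\sqrt r\,\ln(2/\eta)\big).
$$
*Conversely, let $b=\lceil\eta^{-2}\rceil$ and $s=\lfloor r/b\rfloor$. There is such a matrix, with $W=I_r$, on which Prec-SPA with ties broken by smallest index gives $1+\Lambda\ge\max\{\Gamma_s,b\}$. In particular, $\ln(1+\Lambda)=\Omega(\eta\sqrt r)$ for this matrix.*

*Proof.* Let $\kappa=\lceil C_1\eta^2r\rceil\le2C_1\eta^2r$. If $\kappa>r/4$, then $\eta$ is bounded below by an absolute constant, and Theorem 2 gives the upper bound. Assume $\kappa\le r/4$ and put $\ell_k=-\ln d_k\geq 0$. Lemmas 2 and 6 give
$$
\ell_k\le\ln(r/k)\ \text{ for all }k,\qquad\ell_k\le2\kappa/k\ \text{ for }k\ge2\kappa .
$$
Let $\omega_k=(\sqrt k+k/\sqrt\kappa)/8$ and $\beta_k=\sqrt{d_k}/\omega_k$. For $k\ge2$ we have $\omega_k-\omega_{k-1}\le1/4$ and $\omega_{k-1}\ge\omega_k/2$. Hence $\beta_{k-1}/\beta_k\le1+1/(2\omega_k)$, and Lemma 3 gives
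$$
2\ln(1+\Lambda)\le\sum_k\frac1{\omega_k}+\sum_k\omega_k\frac{d_k-d_{k-1}}{d_k}.
$$
The first sum is at most $16\sqrt\kappa+8\sqrt\kappa\ln(r/\kappa)$. In the second, use $(d_k-d_{k-1})/d_k\le\ell_{k-1}-\ell_k$ for $k\ge2$ and sum by parts. The result is at most
$$
1+\sum_k\Big(\frac1{\sqrt k}+\frac1{\sqrt\kappa}\Big)\ell_k
\le1+3\int_0^{2\kappa}\frac{\ln(r/t)}{\sqrt t}\,dt+\sum_{2\kappa<k\le r}\frac{4\sqrt\kappa}k
=\mathcal O\big(\sqrt\kappa\,\ln(r/\kappa)\big).
$$
Since $r/\kappa\le\eta^{-2}$, the upper bound follows.

For the converse, take $s$ disjoint blocks of $b$ coordinates, and let $u_1,\dots,u_s$ be their indicator vectors scaled to unit norm. Form two groups of columns.

- The first group consists of $e_i-u_t/\sqrt b$ for $i$ in block $t$, and of $e_i$ for $i$ in no block. These are the columns of $I_r$ with noise at most $b^{-1/2}\le\eta$.
- The second group is $\eta s^{-1/2}[u_1,\dots,u_s]X_s$, with $X_s$ from the proof of Theorem 2. These columns have norm $\eta$, so they satisfy Assumption 1 with zero weights.

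The two groups span orthogonal complements. By (2), the solution of (1) is the direct sum of the solutions for the two groups, and Prec-SPA treats the groups independently.

The second group gives $1+\Lambda\ge\Gamma_s$. In the first group, the $b$ columns of a block sum to zero and exactly one of them is not extracted, which gives $1+\Lambda\ge b$. Finally, $s\ge\eta^2r/4$ and $\ln\Gamma_s\ge\sqrt s\,\ln2$. ∎

**Remark 3 (Tightness of the bound).** The two bounds have the same order at both ends of the range. For $\eta=K/\sqrt r$ with fixed $K\geq1$, the worst case of $\Lambda$ is $r^{\Theta(1)}$. For fixed $\eta>0$, it is $e^{\Theta(\sqrt r)}$. For intermediate $\eta$, we do not know whether the factor $\ln(2/\eta)$ is needed.

## 5 Conclusion and Further Work

The SDP preconditioning was designed for matrices close to separable, but it protects SPA on every input. It lowers the worst-case Lebesgue constant from $2^r-1$ to exactly $\Gamma_r-1$, and no symmetric rule has a better exponent. On near-separable matrices, the constant remains polynomial in $r$ for noise up to any fixed multiple of $\sigma_{\min}(W)/\sqrt r$.

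Besides the logarithmic gap in Theorem 4, two questions remain. Theorem 3 is asymptotic, so another symmetric rule might improve on $\Gamma_r$ by a lower-order factor. It also does not cover preconditioners that break symmetry, such as randomized ones or the SPA-based preconditioner of [11].

## A Proof for Lemma 4

Define $\Phi(t)=\sqrt{t+1}-\ln(1+\sqrt{t+1})$ for $t\ge0$. Its derivative is
$$
\Phi'(t)=\frac1{2(1+\sqrt{t+1})},
$$
so $\Phi$ is increasing and concave. For $a\ge1$ and $0\le b\le a$,
$$
1+\frac{1+a-b}{2\sqrt a}=\Big(1+\frac1{\sqrt a}\Big)\Big(1+(a-1-b)\,\Phi'(a-1)\Big).
$$
Concavity gives $(a-1-b)\Phi'(a-1)\le\Phi(a-1)-\Phi(b)$. Using $\ln(1+x)\le x$, we obtain
$$
\ln\Big(1+\frac{1+a-b}{2\sqrt a}\Big)\le\varphi(a)+\Phi(a)-\Phi(b), \tag{11}
$$
where $\varphi(a)=\ln(1+a^{-1/2})+\Phi(a-1)-\Phi(a)$. The function $\varphi$ is decreasing, because
$$
\varphi'(a)=\frac{a-1}{2a(1+\sqrt a)}-\frac1{2(1+\sqrt{a+1})}=\frac{\sqrt a-\sqrt{a+1}}{2a}<0 .
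$$
Apply (11) with $(a,b)=(a_k,a_{k-1})$, use $\varphi(a_k)\le\varphi(k)$, and sum over $k$. The logarithm of the product is at most
$$
\sum_{k=1}^r\varphi(k)+\Phi(a_r)-\Phi(0)=\ln\Gamma_r+\Phi(a_r)-\Phi(r)\le\ln\Gamma_r+\delta r\,\Phi'(r)\le\ln\Gamma_r+\frac{\delta\sqrt r}2 .
$$
∎
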